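# The value of nonmonotone memory in a trust region method with adaptive radius: average-case bounds in Rosenbrock's valley

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone technique; Adaptive radius; Lower bound; Average-case analysis

**Abstract.** Ahookhosh and Amini combined a nonmonotone acceptance test with the adaptive trust region radius of Shi and Guo. We show that these two devices interfere in a narrow curved valley. We apply their method to Rosenbrock's function with large stiffness $K$, using exact Hessians, exact subproblem solutions and an acceptance parameter at most $1/4$. The starting point is uniform on a segment at distance of order $K^{-1/2}$ from the valley floor. With the Newton radius and any memory $N$, the expected number of iterations is at least a constant times $K^{1/4}+(K/(N+1)^2)^{1/3}$. This order is exact for crossing a fixed initial stretch of the valley. For $N\le K^{1/15}$ it is also exact, in probability, for the whole run. In contrast, rounding the radius to a fixed geometric grid gives $\Theta(K^{1/4})$ iterations for every $N\ge1$. With the gradient radius and $N\le\frac12\log\log K$, the method needs $\Omega(K^{1/3}\log\log K)$ iterations.

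## 1. Introduction

We are concerned with minimizing a smooth function $f$ without constraints. The following notation is used.

- Norms are Euclidean and logarithms are natural.
- $f_k$, $g_k$ and $H_k$ are the value, gradient and Hessian of $f$ at the iterate $u_k$.

A trust region method with exact Hessians obtains its trial step from

$$\max_{\|d\|\le\delta}\ \operatorname{pred}(d),\qquad \operatorname{pred}(d)=-g_k^Td-\tfrac12d^TH_kd. \tag{1}$$

Classical methods carry the radius $\delta$ from one iteration to the next [1]. Adaptive methods recompute it at each iterate [2]. For positive definite $H_k$, the rule of Shi and Guo [3] takes a descent direction $q_k$ and tries

$$\delta=\rho^p\,\frac{-g_k^Tq_k}{q_k^TH_kq_k}\,\|q_k\|,\qquad p=0,1,2,\dots \tag{2}$$

A separate line of work, begun by Grippo, Lampariello and Lucidi [4] and extended to trust regions in [5,6], accepts a step when

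$$R_k-f(u_k+d)\ge\mu\operatorname{pred}(d),\qquad R_k=\max_{0\le j\le\min\{N,k\}}f_{k-j}. \tag{3}$$

Ahookhosh and Amini [7] combined (2) and (3), giving narrow curved valleys as a motivation for (3). They studied global and local convergence, and tested the choices $q_k=-H_k^{-1}g_k$ (NMATR-N) and $q_k=-g_k$ (NMATR-G), with BFGS matrices in place of $H_k$. They used $\mu=0.1$ and a memory equal to twice the dimension. Their theorems read the same for every $N$, so they do not measure what the memory contributes.

The benefit of nonmonotonicity in curved valleys is documented experimentally [4,8]. For a Levenberg–Marquardt method in a related valley, Brooks [9] measured iteration counts close to the cube root of the stiffness. Known lower bounds concern descent methods in growing dimension [10] and worst-case dependence on the tolerance [11]. Recent work also quantifies the worst-case effect of radius rules [12,13]. We know of no earlier result giving the joint dependence on memory and stiffness for (2)–(3).

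We study this dependence for

$$f(x,y)=\tfrac12(1-x)^2+\tfrac K2(x^2-y)^2, \tag{4}$$

with exact solutions of (1), $\mu\le1/4$, large $K$, and a random start inside the valley. Put

$$\Lambda=K^{1/4}+\Big(\frac{K}{(N+1)^2}\Big)^{1/3}. \tag{5}$$

We prove that NMATR-N needs $\Omega(\Lambda)$ iterations on average, uniformly in $N$. We give a matching upper bound on an initial stretch of the valley for all $N$, and in probability for the whole run when $N\le K^{1/15}$. Thus no fixed memory improves the monotone order $K^{1/3}$, and the order $K^{1/4}$ requires memory $\Omega(K^{1/8})$. Yet memory one suffices once the radius is rounded to a power of $\rho$.

The two extreme orders have an elementary explanation: a step of length $h$ along the valley ends at height about $Kh^4$ above its floor. Our contribution is the law between them and its cause. Informally, (2) makes the logarithm of the radius evolve by an expanding map, so the accepted heights scatter below the permitted height. The best of $N$ of them falls short by a fraction of order $1/N$. Over the same $N$ steps the floor descends by about $Nh$, and the balance $Kh^4/N\approx Nh$ gives (5). To make this rigorous we adapt the growth-lemma technique for piecewise expanding maps and billiards [14,15]. The version we need is proved in full.

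Section 2 describes the algorithm and its steps on (4). Section 3 analyzes the margins by which steps pass the test (3). Section 4 proves the bounds for NMATR-N, Section 5 treats the other two radii, and Section 6 concludes.

## 2. Algorithm and test problem

**Algorithm 2.1.**

- Step 1. Choose $u_0$, $\rho$, $\mu$, $\epsilon$ and an integer $N\ge0$. Set $k=0$.
- Step 2. Stop if $\|g_k\|\le\epsilon$. Otherwise compute an initial radius $\bar\delta_k$ and set $p=0$.
- Step 3. Solve (1) exactly with $\delta=\rho^p\bar\delta_k$.
- Step 4. If (3) fails, increase $p$ by one and return to Step 3.
- Step 5. Set $u_{k+1}=u_k+d$ and $p_k=p$. Increase $k$ by one and return to Step 2.

We consider three initial radii. The first two are those of [7].

- NMATR-N: $\bar\delta_k=\|H_k^{-1}g_k\|$.
- NMATR-G: $\bar\delta_k=\|g_k\|^3/g_k^TH_kg_k$.
- The rounded method: $\bar\delta_k=\min\{\rho^i:\ i\in\mathbb Z,\ \rho^i\ge\|H_k^{-1}g_k\|\}$.

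The following assumptions hold throughout.

**(H1)** The objective is (4). The parameters $\rho\in(0,1)$ and $\mu,\epsilon\in(0,1/4]$ are fixed, and $K$ is sufficiently large in terms of them.

**(H2)** $u_0=(0,-\xi K^{-1/2})$ with $\xi\in[1/20,1/10]$. Probabilities and expectations refer to the uniform distribution of $\xi$.

Positive constants $c,C$ and implied constants depend only on $\rho,\mu,\epsilon$. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $N$, $k$ and $\xi$. Let $T$ be the first index with $\|g_k\|\le\epsilon$. For the analysis we let the iteration continue beyond $T$.

At a point $u=(x,y)$ define

$$a=1-x,\quad w=K(x^2-y),\quad \phi=\frac{a^2}2,\quad S=\frac{w^2}{2K},$$
$$\eta=\frac a{1+2w},\quad \ell=\Big(\frac aK\Big)^{1/3},\quad \kappa=Ka^2 .$$

Then $f=\phi+S$, where $\phi$ is the level of the floor and $S$ is the height above it. The *slack* is $D_k=R_k-\phi_k\ge S_k$. Since $f_{k+1}\le R_k$, the sequence $R_k$ is nonincreasing. We omit the index $k$ when possible and mark values at a trial point by $+$. Let $\mathcal U=\{0\le x<1,\ w>0\}$.

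**Lemma 2.1.** *Let $u\in\mathcal U$, and let $d=(h,z)$ solve (1) for any radius, with multiplier $\lambda\ge0$. Put $r=\lambda z$. Then $u+d\in\mathcal U$, $z\ge0$, $h\le\eta$, and*

$$w^+=r+Kh^2\ge Kh^2. \tag{6}$$

*If $h\le0$, then $r\le w$ and $\|d\|\le3w/K$. The step is accepted if and only if $S^+\le A$, where*

$$A:=R-\phi^+-\mu\operatorname{pred}=D-\mu S+ah\Big(1-\mu+\frac{\mu h}{2\eta}\Big)-\frac{h^2}2+\frac{\mu r^2}{2K}. \tag{7}$$

*For $h>0$,*

$$\tfrac34D+\tfrac14ah\le D-\mu S+\tfrac14ah\le A\le D+ah. \tag{8}$$

*The Newton step is $q=(\eta,\,2x\eta+w/K)$. It is accepted if $K\eta^3\le a/2$.*

**Proof.** We have $g=(2xw-a,-w)$ and $d^THd=(1+2w)h^2+K(2xh-z)^2$, so $H$ is positive definite. The optimality condition $(H+\lambda I)d=-g$ reads

$$(1+2w+\lambda)h=a-2xr,\qquad r=w+K(2xh-z). \tag{9}$$

If $z<0$, then $r\le0$ and hence $h>0$, so the second equation gives $r>0$, a contradiction. Thus $z,r\ge0$ and $h\le\eta<a$. Expanding $w^+$ gives (6). Moreover $w^+>0$, since (9) excludes $r=h=0$.

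If $h\le0$, then $r+Kz\le w$ and $|h|\le2xr/(1+2w+\lambda)\le\min\{x,2z\}$. This gives the stated bounds and completes the proof that $u+d\in\mathcal U$.

The second equation of (9) also yields

$$\operatorname{pred}=ah\Big(1-\frac h{2\eta}\Big)+S-\frac{r^2}{2K}. \tag{10}$$

Together with $\phi-\phi^+=ah-h^2/2$, this gives (7) and (8). Setting $\lambda=0$ gives $q$, for which $S^+=K\eta^4/2$. The last claim now follows from (8). □

**Remark 2.1.** The iterates stay in the compact set $\overline{\mathcal U}\cap\{f\le f_0\}$, on which $H$ is positive definite. So the Hessian shift used in [7] is zero. For each $K$, the boundedness and angle conditions of [7] hold along the run.

**Remark 2.2.** Let $T_0$ be the first index with $x_k\ge1/400$. We have $f_0\le\frac12+\frac1{200}$, and $g^T(1,2x)=-a$ gives $\|g\|\ge a/\sqrt5$. With (6), it follows for all three methods that

$$|h_k|\le2K^{-1/4},\qquad cK^{1/4}\le T_0\le T,\qquad D_k\le\tfrac3{400}\ \text{ for }k<T_0. \tag{11}$$

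**Lemma 2.2.** *Fix $c_0>0$. Suppose that $u\in\mathcal U$, $\eta\ge c_0\ell$ and $c_0\ell\le\delta\le\|q\|$. Then $\beta:=(w+a)/(K\delta)=O(\ell)$, and*

$$h=\frac{\delta\,(1+O(\beta))}{\sqrt{1+4x^2}},\qquad r\le4a,\qquad w^+=Kh^2(1+O(\ell)).$$

*Here the implied constants and the threshold for $K$ may depend on $c_0$.*

**Proof.** Since $w\le a/(2\eta)$, we have $w/K=O(\ell^2)$. Hence $\beta=O(\ell)$, where $\ell\le K^{-1/3}$. As $\|d\|=\delta>3w/K$, Lemma 2.1 gives $h>0$. From $z\le2h+w/K$ we get $h\ge\delta/4$, and so $r=\lambda z\le4\lambda h\le4a$. Consequently $z=2xh+O(\beta\delta)$, which gives the formula for $h$. Finally, $a/(Kh^2)=O(\ell)$. □

For trial $p$ of NMATR-N write $\bar h=\rho^p\eta$. Applying Lemma 2.2 to this trial and to $q$ gives $h=\bar h(1+O(\ell))$ whenever $\bar h\ge c_0\ell$.

**Lemma 2.3.** *In NMATR-N, every accepted step has $h_k>0$, and either $p_k=0$ or $\bar h\ge\rho\ell_k/2$. If $\kappa_k\ge1/2$, then*

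$$h_k+h_{k+1}\ge c\ell_k,\qquad \kappa_{k+2}^{1/3}\le\kappa_k^{1/3}-c. \tag{12}$$

*Moreover, $T\le k+C(1+\kappa_k^{1/3})$ for every $k$.*

**Proof.** Consider the first $p$ with $\bar h\le\ell/2$. If $p=0$, this trial is accepted by Lemma 2.1. Otherwise $\bar h>\rho\ell/2$, and Lemma 2.2 gives $S^+\le(1+o(1))ah/16<A$. So backtracking ends no later than this $p$, which proves the first claim.

Let $\kappa_k\ge1/2$. If $h_k<\rho\ell_k/4$, then step $k$ is a Newton step, $a_{k+1}\ge a_k/2$, and $1+2w_{k+1}\le2K\ell_k^2$. Hence $\eta_{k+1}\ge\ell_k/4$ and $h_{k+1}\ge c\ell_k$. This proves the first inequality of (12). The second follows from the concavity of $a^{2/3}$.

Once $\kappa_j<1/2$, all steps are Newton steps. From then on $w_{j+1}\le\kappa_j$ and $a_{j+2}\le a_{j+1}/2$. Thus $a$ and $w$ decay geometrically, and $\|g\|\le a+3w\le\epsilon$ after a bounded number of further steps. □

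## 3. Analysis of the acceptance margins

This section and the next concern NMATR-N. Put $L=\log(1/\rho)$ and $\theta=\log\eta$. For trial $p$ let $G_p=\log(S^+/A)$. The *margin* of step $k$ is $\gamma_k=-G_{p_k}\ge0$, so that

$$S_{k+1}=e^{-\gamma_k}A_k .$$

We follow the iteration until the time

$$\sigma=\min\{k:\ a_k\le K^{-1/8}\ \text{ or }\ D_k\ge a_k^2/100\}.$$

By (11) and (12), $T_0\le\sigma\le CK^{1/3}$.

Call an iterate *regular* if it satisfies the weaker conditions $a\ge\frac12K^{-1/8}$ and $D\le a^2/90$. At such iterates $\kappa\to\infty$ uniformly, and the accepted step satisfies

$$h\le2a\kappa^{-1/4},\qquad K\bar h^2\ge11,\qquad w^+\ge11. \tag{13}$$

The first bound follows from $Kh^4/2\le D+ah\le2a^2$. For $p=0$ the others follow from $w^2\le\kappa/45$ and $K\eta^2=\kappa/(1+2w)^2$. For $p\ge1$ they follow from $K\bar h^2\ge c\kappa^{1/3}$.

Call a trial *moderate* if $\bar h\le C_0a\kappa^{-1/4}$ and either $p=0$ or $\bar h\ge\ell/C_0$. Here $C_0$ is a sufficiently large constant depending on $\rho$. Accepted trials at regular iterates are moderate.

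For fixed $p$, the trial step is a function of $(\log a,\theta)$. We write $o_2$ for a function that is $o(1)$ together with its first and second derivatives in these variables, uniformly in $p$.

**Lemma 3.1.** *A moderate trial at a regular iterate satisfies*

$$h=\bar h(1+o_2),\qquad w^+=K\bar h^2(1+o_2),$$
$$\log a^+=\log a+o_2,\qquad \theta^+=\log a-\log(1+2K\bar h^2)+o_2, \tag{14}$$
$$A=D-\mu S+a\bar h\,(1-\mu+\mu\rho^p/2)(1+o_2). \tag{15}$$

**Proof.** We have $\bar h/a=o_2$. For $p=0$, $h=\bar h$ and $r=0$, so the claims are immediate.

For $p\ge1$, put $h=\chi\bar h$, $z=vh$, $r=a\psi$ and $\alpha=\rho^p$. Let $e_1=w/(K\bar h)$ and $e_2=a/(K\bar h)$. The equation $\|d\|=\alpha\|q\|$ and (9) give

$$\chi^2(1+v^2)=1+(2x+\alpha e_1)^2,\qquad \chi(v-2x)=e_1-e_2\psi,\qquad \psi(1+2xv)=v(1-\alpha\chi).$$

At $e_1=e_2=0$ this system has the solution $\chi=1$, $v=2x$, $\psi=2x(1-\alpha)/(1+4x^2)$. Its Jacobian determinant in $(\chi,v,\psi)$ is $2(1+4x^2)^2$. By Lemma 2.2 the actual solution is within $o(1)$ of this one. The implicit function theorem, applied over the compact set $(x,\alpha)\in[0,1]^2$, shows that it is a smooth function of $(x,\alpha,e_1,e_2)$ with bounded derivatives.

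Since $w=(ae^{-\theta}-1)/2$ and $\eta\ge\bar h\ge\ell/C_0$, the functions $e_1$, $e_2$ and $a/(K\bar h^2)$ are all $o_2$. Hence $\chi=1+o_2$, and $\psi$ is bounded together with its first two derivatives. Substitution in (6), (7) and $\eta^+=(a-h)/(1+2w^+)$ proves the lemma. □

Suppose trials $p-1$ and $p$ are both moderate. The ratio of their values of $S^+$ is $\rho^{-4}+o(1)$. The ratio of their values of $A$ lies between $1-o(1)$ and $\rho^{-2}+o(1)$. Therefore

$$L\le G_{p-1}-G_p\le5L,\qquad\text{and so}\qquad \gamma_k\le5L\ \text{ if }p_k\ge1. \tag{16}$$

A *$k$-piece* is an interval $J$ of values of $\xi$ on which $p_0,\dots,p_{k-1}$ are constant and $u_0,\dots,u_k$ are regular. Its *width* is the length of $\theta_k(J)$, whereas $|J|$ denotes its length in $\xi$. Single points will be ignored.

**Lemma 3.2.** *On a $k$-piece, the functions $\theta_0,\dots,\theta_k$ are smooth and strictly monotone, and*

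$$1.9\le|d\theta_{j+1}/d\theta_j|\le2.1\qquad(j<k).$$

*The first two derivatives of $\log a_k$ with respect to $\theta_k$ are $o(1)$. The density $\pi_k=|d\xi/d\theta_k|$ satisfies $|d\log\pi_k/d\theta_k|\le C$.*

**Proof.** Initially $a_0=1$, $\theta_0=-\log(1+2\xi\sqrt K)$ and $d\log\pi_0/d\theta_0=-1$.

Let $b_j$ and $b_j'$ be the suprema of the moduli of the first two derivatives of $\log a_j$ with respect to $\theta_j$. While they are small, (14) gives

$$\frac{d\theta_{j+1}}{d\theta_j}=-\frac{4K\bar h^2}{1+2K\bar h^2}+O(b_j)+o(1),\qquad \Big|\frac{d^2\theta_{j+1}}{d\theta_j^2}\Big|\le C.$$

By (13), the fraction lies in $[44/23,2]$, which gives the expansion bounds. The chain rule then gives

$$b_{j+1}\le\frac{b_j+o(1)}{1.9},\qquad b'_{j+1}\le\frac{b_j'+Cb_j+o(1)}{1.9^2}.$$

Both sequences therefore remain $o(1)$, uniformly in $j$. Likewise, a bound $B$ on $|d\log\pi_j/d\theta_j|$ gives the bound $(B+C)/1.9$ at the next index. □

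Backtracking cuts the pieces. The next lemma controls these cuts, uniformly in the memory. Put $\omega=\min\{L/10,1/100\}$.

**Lemma 3.3.** *Let $J$ be a $k$-piece of width at most $100L$, parametrized by $\theta_k$.*

*(i) The index $p_k$ is nondecreasing, and its jumps are at least $L/8$ apart.*

*(ii) Between jumps, $\gamma_k$ is Lipschitz with slope in $[-8,-1/3]$. It tends to zero as a jump is approached from below.*

*(iii) If the width is at most $\omega$ and there is a jump, then $p_{k+1}=0$ on the part below the jump.*

**Proof.** Write

$$D_k=\max_{0\le j\le\min\{N,k\}}\Big\{S_{k-j}+\sum_{i=k-j}^{k-1}(\phi_i-\phi_{i+1})\Big\}.$$

Since $w_i\ge11$, we have $|d\log S_i/d\theta_i|=(2+1/w_i)(1+o(1))\le2.1$. Also, $\phi_i-\phi_{i+1}=a_i\bar h_i(1+o_2)$ has logarithmic derivative $1+o(1)$ in $\theta_i$. By Lemma 3.2, derivatives in $\theta_k$ are no larger in modulus. All terms are positive, so almost everywhere

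$$|D_k'|\le2.1D_k,\qquad |(D_k-\mu S_k)'|\le2.1\cdot\tfrac54D_k\le3.5\,(D_k-\mu S_k).$$

Let $p$ lie between the smallest and largest values of $p_k$ on $J$. Because the width is bounded, trial $p$ is moderate throughout $J$. By Lemma 3.1, $|(\log A)'|\le3.5$ and $(\log S^+)'=4+o(1)$. Hence $1/3\le G_p'\le8$. Together with (16) and $p_k=\min\{p:G_p\le0\}$, this proves (i) and (ii).

At a jump $S^+=A$, so (15) gives $\bar h^3\ge(\frac32-o(1))\ell^3$. If the width is at most $1/100$, then $h\ge\ell$ on the whole lower part. There $\eta^+\le a/(2K\ell^2)=\ell/2$, and the next Newton step is accepted by Lemma 2.1. □

A *$k$-family* $\mathcal F$ is a finite collection of disjoint $k$-pieces of width at most $\omega$, each containing a point with $\sigma>k$.

By the derivative bounds just proved, $D_k\le a_k^2/97$ and $a_k\ge(1-o(1))K^{-1/8}$ throughout such a piece. A step from a regular iterate multiplies $a$ by $1-o(1)$. Since $R$ does not increase, it raises $D/a^2$ by at most $o(1)$. Thus every point of the family remains regular for any fixed number of further steps.

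Define the *mass* and *weight* of a family by

$$M(\mathcal F)=\sum_{J}|J|,\qquad Z(\mathcal F)=\sum_Jb(J)\sup_J\pi_k,$$

where $b(J)=5/3$ if $p_k$ jumps on $J$, and $b(J)=1$ otherwise. The pieces of width at most $t$ have total mass at most $tZ$. In particular, $M\le Z$.

A *successor* of $\mathcal F$ is a $(k+1)$-family obtained as follows.

1. Split each piece at its jump, if it has one.
2. Replace each part by a subinterval, which may be the whole part or empty.
3. Divide each part whose new width exceeds $\omega$ into intervals with widths in $[\omega/2,\omega]$.
4. Discard the intervals containing no point with $\sigma>k+1$.

**Lemma 3.4.** *Every successor $\mathcal F'$ of $\mathcal F$ satisfies*

$$Z(\mathcal F')\le0.9\,Z(\mathcal F)+CM(\mathcal F'). \tag{17}$$

**Proof.** An interval $J'$ created in operation 3 has $\sup_{J'}\pi_{k+1}\le C|J'|$ by Lemma 3.2. These intervals account for the last term.

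For the other intervals, use $\pi_{k+1}\le\pi_k/1.9$. A piece without a jump contributes at most $(5/3)/1.9<0.9$ times $\sup_J\pi_k$. A piece with a jump has two parts, and the lower one has no jump at the next step, by Lemma 3.3(iii). It contributes at most $(1+5/3)/1.9<0.9\cdot\frac53$ times $\sup_J\pi_k$. □

Divide $[1/20,1/10]$ into a bounded number of pieces of width at most $\omega$, and take successors with no shrinking in operation 2. This gives families $\mathcal F_k$ that cover $\{\sigma>k\}$ and satisfy $Z(\mathcal F_k)\le C$.

**Lemma 3.5.** *There is a constant $N_0\ge6$ with the following property. Suppose $N\ge N_0$ and $u_0,\dots,u_k$ are regular. If $k$ is even, then $p_k=0$. If $k$ is odd, then $p_k\ge1$ and*

$$D_k\ge a_k\ell_k,\qquad h_k\ge c(D_k/K)^{1/4},\qquad A_k\ge D_k+\tfrac12a_kh_k. \tag{18}$$

**Proof.** Put $\beta_k=(D_k/K)^{1/4}$. For $k\le N$ we have $D_k\ge S_0\ge1/800$. For $k>N$, (12) gives $D_k\ge\phi_{k-N}-\phi_k\ge cNa_k\ell_k$. So for any prescribed $\zeta\ge1$, we have $\beta_k\ge\zeta\ell_k$ once $N_0$ and $K$ are large. In particular, $D_k\ge a_k\ell_k$.

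The inequality $Kh_k^4/2\le D_k+a_kh_k$ now gives $h_k\le2\beta_k$, and $D_{k+1}\le D_k+a_kh_k$ gives $\beta_{k+1}\le2\beta_k$. If $p_k\ge1$, then (8) and (16) give $S_{k+1}\ge\frac34\rho^5D_k$. In that case $h_k\ge c_1\beta_k$, with $c_1$ depending only on $\rho$. Choose $\zeta$ so that $c_1\zeta\ge1$ and $c_1^4\zeta^3>8$.

Since $\eta_0=O(K^{-1/2})$, we have $p_0=0$, $w_1=O(1)$ and $\eta_1\ge c$. Thus $p_1\ge1$ by (11).

Suppose that $p_j\ge1$. Then $h_j\ge\ell_j$ and $\eta_{j+1}\le\ell_j^3/(2h_j^2)\le\ell_j/2$, so $p_{j+1}=0$. If $j+2\le k$, then (13) gives

$$\eta_{j+2}\ge\frac{a_{j+2}}{3K\eta_{j+1}^2}\ge\frac{h_j^4}{\ell_j^3}>8\beta_j\ge2\beta_{j+2}.$$

Hence $p_{j+2}\ge1$, which completes the induction.

Finally, at odd $k$ we have $S_k\le a_k^2/(8Kh_k^2)\le a_kh_k/8$. The bound on $A_k$ follows from (15). □

**Theorem 3.6.** *Suppose that (H1) and (H2) hold.*

*(a) For all $N$, $k$ and $t>0$, we have $\mathbb P(\sigma>k,\ \gamma_k\le t)\le Ct$.*

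*(b) Let $N\ge N_0$, $k\ge0$ and $n\ge2$. Let $\Gamma$ be the smallest margin at the odd indices in $[k,k+n)$. Then $\mathbb E[\Gamma\,\mathbf 1_{\{\sigma\ge k+n\}}]\le C/n$.*

**Proof.** (a) Each piece of $\mathcal F_k$ has at most one jump. By Lemma 3.3, its subset $\{\gamma_k\le t\}$ has $\theta_k$-measure at most $6t$. The total $\xi$-measure is therefore at most $6tZ(\mathcal F_k)$.

(b) Fix $t>0$. Starting from $\mathcal F_k$, form successors by deleting the points with $\gamma_j\le t$ at each odd time $j$. This is allowed in operation 2, because $\gamma_j$ is monotone on each part. Let $M_j$ and $Z_j$ be the resulting masses and weights. They vanish for large $j$.

Put $Q_i=\sum_{j\ge i}Z_j$. Summing (17) gives

$$Q_i\le10Z_i+C_1\sum_{j\ge i}M_j .$$

Call a piece *wide* if its width is at least $\omega_1=1/(2C_1)$, and let $M_j^*$ be the mass of the wide pieces. Since $M_j\le M_j^*+\omega_1Z_j$,

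$$Q_i\le20Z_i+2C_1\sum_{j\ge i}M_j^*. \tag{19}$$

Let $t\le t_0:=\min\{\omega_1,L\}/10$. We claim that a wide piece $J$ at time $j$ loses a fraction at least $ct$ of its mass within $m$ steps, where $m$ is a constant.

Start with $I=J$ at time $i=j$, and set aside the lowest tenth of $I$ in the coordinate $\theta_i$. If $p_i$ is constant on the remainder, take the remainder as the new $I$ at time $i+1$ and repeat. Each repetition multiplies the width by a factor between $1.7$ and $2$.

At an odd time, Lemma 3.5, Lemma 3.3(ii) and (16) show that a remainder without a jump has width at most $15L$. The widths thus stay below $100L$, and after a bounded number of repetitions the remainder contains a jump $\theta^*$. This happens at an odd time $i$, by Lemma 3.5.

The interval $(\theta^*-t/8,\theta^*)$ lies in $\theta_i(I)$ and contains no other jump, so $\gamma_i\le t$ on it. By Lemma 3.2, its $\xi$-length is at least $(t/8)\,2.1^{-m}\inf_J\pi_j\ge ct|J|$. None of its points survives time $i$, which proves the claim.

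Thus $M_j-M_{j+m}\ge ctM_j^*$. Summing over $j\ge i$ and using (19) and $M_i\le Z_i$, we obtain

$$Q_i\le\frac Ct\,Z_i=\frac Ct\,(Q_i-Q_{i+1}).$$

Since $Z_k\le C$, it follows that $Q_{k+i}\le(C/t)e^{-cit}$. The masses are nonincreasing, so $\frac n2M_{k+n-1}\le Q_{k+\lfloor n/2\rfloor}$. Therefore

$$\mathbb P(\sigma\ge k+n,\ \Gamma>t)\le\min\Big\{1,\frac C{nt}e^{-cnt}\Big\}\le Ce^{-cnt}\qquad(0<t\le t_0).$$

On $\{\sigma\ge k+n\}$ we also have $\Gamma\le5L$. Integration in $t$ proves (b). □

## 4. Iteration count analysis

We first prove the lower bound. Recall that $T\ge T_0$.

**Theorem 4.1.** *Suppose that (H1) and (H2) hold. For NMATR-N, every $N\ge0$ and every $s\ge1$,*

$$\mathbb P(T_0\le\Lambda/s)\le Cs^{-2}.$$

*In particular, $\mathbb E\,T\ge\mathbb E\,T_0\ge c\Lambda$.*

**Proof.** Put $n=N+1$. If $n\ge K^{1/8}$, then $\Lambda\le2K^{1/4}$ and (11) suffices. Assume that $n<K^{1/8}$.

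Divide the indices into blocks $B_i=[in,(i+1)n)$, and put

$$b_i=\min_{j\in B_i}(1-e^{-\gamma_j}),\qquad \Delta_i=R_{in}-\phi_{(i+1)n}.$$

For $j\in B_i$ we have $S_{j+1}\le e^{-\gamma_j}(R_{in}-\phi_{j+1})$. Hence $h_j\le(2\Delta_i/K)^{1/4}$ and $R_{in}-f_{j+1}\ge b_iD_{in}$. Since $R_{(i+1)n}=\max_{j\in B_i}f_{j+1}$,

$$R_{in}-R_{(i+1)n}\ge b_iD_{in}. \tag{20}$$

It follows that $b_i\Delta_i\le(R_{in}-R_{(i+1)n})+(\phi_{in}-\phi_{(i+1)n})$, and so $\sum_ib_i\Delta_i\le2$.

Let $I=\lfloor T_0/n\rfloor$. By (11), an incomplete block advances $x$ by $o(1)$. Hölder's inequality therefore gives

$$\frac1{800}\le n\sum_{i<I}\Big(\frac{2\Delta_i}K\Big)^{1/4}\le CnK^{-1/4}\Big(\sum_{i<I}b_i^{-1/3}\Big)^{3/4}.$$

Thus the variables $V_i=b_i^{-1/3}\mathbf 1_{\{i<I\}}$ satisfy $\sum_iV_i\ge cK^{1/3}n^{-4/3}$.

Theorem 3.6(a) and a union bound give $\mathbb P(V_i>v)\le Cnv^{-3}$. Hence $(\mathbb EV_i^2)^{1/2}\le Cn^{1/3}$. On the event $T_0\le\Lambda/s$, only the first $\lfloor\Lambda/(sn)\rfloor$ of these variables can be nonzero. The inequalities of Minkowski and Markov give

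$$\mathbb P(T_0\le\Lambda/s)\le C\Big(\frac{\Lambda n^{-2/3}}{sK^{1/3}n^{-4/3}}\Big)^2\le Cs^{-2}.\qquad\square$$

The next theorem shows that neither exponent in this bound on $T_0$ can be improved.

**Theorem 4.2.** *Suppose that (H1) and (H2) hold. For NMATR-N, every $N\ge0$ and every $s\ge1$,*

$$\mathbb P(T_0>s\Lambda)\le\mathbb P(\sigma>s\Lambda)\le Cs^{-3}.$$

*Consequently $c\Lambda\le\mathbb E\,T_0\le C\Lambda$.*

**Proof.** For $N<N_0$, use $\sigma\le CK^{1/3}$. Otherwise put $n=\lfloor\min\{N/2,K^{1/8}\}\rfloor\ge3$, so that $\Lambda$ has the order of $(K/n^2)^{1/3}$.

Divide the indices into blocks of length $n$, and consider complete blocks before $\sigma$. In block $i$, choose an odd index $j_i$ with the smallest margin $\Gamma_i$. Since $j_{i+1}-j_i<2n\le N$, we have $R_k\ge f_{j_i+1}$ for $j_i<k\le j_{i+1}$. By (18),

$$D_k\ge S_{j_i+1}+\phi_{j_i+1}-\phi_k\ge e^{-\Gamma_i}\Big(D_{j_i}+\frac12\sum_{l=j_i}^{k-1}a_lh_l\Big). \tag{21}$$

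Fix an integer $m$ with $3\le m\le n$, and collect the blocks into consecutive groups of $m$. Call a group before $\sigma$ *good* if its numbers $\Gamma_i$ sum to at most $15L$, and *bad* otherwise. By Theorem 3.6(b), a given group lies before $\sigma$ and is bad with probability at most $Cm/n$. For $m=3$ no group is bad, by (16).

Let $j$ and $j'$ be the first and last chosen indices of a good group, and put

$$Y_k=D_j+\frac12\sum_{l=j}^{k-1}a_lh_l .$$

Iterating (21) gives $D_k\ge e^{-15L}Y_k$ for $j\le k\le j'$. For odd $k$ in this range, (18) gives

$$h_k\ge c(Y_k/K)^{1/4},\qquad Y_{k+2}\ge Y_k+ca_k(Y_k/K)^{1/4}.$$

Since $Y_k\ge D_j\ge a_k\ell_k$, we have $a_k(Y_k/K)^{1/4}\le Y_k$. Therefore $Y_{k+2}^{3/4}\ge Y_k^{3/4}+ca_kK^{-1/4}$. As $a_k$ decreases, this yields $Y_k^{3/4}\ge c(k-j)a_kK^{-1/4}$. Hence

$$a_k^{2/3}-a_{k+1}^{2/3}\ge\tfrac23a_k^{-1/3}h_k\ge c\big((k-j)/K\big)^{1/3}.$$

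Because $j'-j\ge mn/3$, a good group lowers $a^{2/3}$ by at least $c(mn)^{4/3}K^{-1/3}$. There are thus at most $U=\lceil CK^{1/3}(mn)^{-4/3}\rceil$ good groups. If $\sigma\ge2Umn$, at least half of the first $2U$ groups are bad. Using $mn\le K^{1/4}$ and Markov's inequality, we obtain

$$\mathbb P\big(\sigma\ge C_2(K/(mn))^{1/3}\big)\le Cm/n,$$

and this probability is zero for $m=3$.

Choose $m=\max\{3,\lceil C_3ns^{-3}\rceil\}$, with $C_3$ large enough that $C_2(K/(mn))^{1/3}\le s\Lambda$. This proves the tail bound for $s^3\ge C_3$. For smaller $s$ it holds after enlarging $C$. Integration and Theorem 4.1 give the bounds on $\mathbb E\,T_0$. □

For memories up to a fixed power of $K$, the same law governs the whole run.

**Theorem 4.3.** *Suppose that (H1) and (H2) hold and $N\le K^{1/15}$. For NMATR-N and every $s\ge1$,*

$$\mathbb P(\Lambda/s<T\le s\Lambda)\ge1-Cs^{-2}-CK^{-1/120}.$$

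**Proof.** Put $n=N+1$. If $a_\sigma\le1/n$, Lemma 2.3 gives $T\le\sigma+C\Lambda$. By Theorems 4.1 and 4.2, it suffices to show that $\mathbb P(a_\sigma>1/n)\le CK^{-1/120}$.

Suppose that $a_\sigma>1/n$. Then $a_\sigma>K^{-1/8}$, so the definition of $\sigma$ gives $R_\sigma\ge1.02\phi_\sigma$. Let $t_*=\lfloor c(K/n^2)^{1/4}\rfloor$. For small $c$, (11) and (13) give $t_*\le\sigma$ and $\phi_{\sigma-t_*}\le1.01\phi_\sigma$. Hence

$$D_k\ge\phi_\sigma/100,\qquad R_k\le2\phi_\sigma\qquad(\sigma-t_*\le k<\sigma).$$

This range contains at least $t_*/(2n)$ of the blocks used in Theorem 4.1. By (20), their numbers $b_i$ sum to at most $200$. Since $t_*/n\to\infty$, at least $t_*/(4n)$ of these blocks contain a step with margin at most $Cn/t_*$.

By Theorem 3.6(a), for $v\ge1$ the expected number of such steps before $\min\{\sigma,v\Lambda\}$ is at most $Cv\Lambda n/t_*$. Markov's inequality and Theorem 4.2 give

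$$\mathbb P(a_\sigma>1/n)\le Cv^{-3}+\frac{Cv\Lambda n^2}{t_*^2}\le Cv^{-3}+Cvn^{7/3}K^{-1/6}\le Cv^{-3}+CvK^{-1/90}.$$

Take $v=K^{1/360}$. □

## 5. Comparison with other radii

The rounded method changes the Newton radius by a factor less than $1/\rho$ and uses no knowledge of $K$. Its advantage is that a radius which has succeeded once can be tried again exactly.

**Theorem 5.1.** *Suppose that (H1) and (H2) hold. For every $N\ge1$ and every $\xi$, the rounded method satisfies $cK^{1/4}\le T\le CK^{1/4}$. It uses $O(K^{1/4}\log K)$ function evaluations.*

**Proof.** The lower bound is (11). Choose a power $\delta_*$ of $\rho$ with $\frac\rho5K^{-1/4}<\delta_*\le\frac15K^{-1/4}$, and put

$$\Psi(x)=\frac{K\delta_*^4}{2(1+4x^2)^2}.$$

On $[0,1]$ this function decreases and lies between a positive constant and $1/1250$. Call $u_k$ *high* if $S_k\ge\Psi(x_k)-K^{-1/3}$. The starting point is high.

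At a high iterate, $w_k\ge c\sqrt K$ and so $\eta_k=O(a_kK^{-1/2})$. The Newton step is accepted, and

$$w_{k+1}=O(a_k^2),\qquad \|g_{k+1}\|\le Ca_k,\qquad \eta_{k+1}\ge ca_k.$$

If $a_k<K^{-1/20}$, then $T\le k+1$.

Otherwise, at $u_{k+1}$ we have $\delta_*<\|q\|$, so $\delta_*$ belongs to the list of trial radii. Lemma 2.2 applies to all radii in $[\delta_*,\|q\|]$, with $\beta=O(K^{-3/4})$. Larger radii give the Newton step. Hence every trial with radius at least $\delta_*$ has

$$h\ge cK^{-1/4},\qquad S^+\ge\Psi(x_{k+1})-O(K^{-3/4}),$$

and so leads to a high point.

For the radius $\delta_*$ itself, (6) and $r\le4$ give $S^+\le\Psi(x_{k+1})+O(K^{-1/2})$. Since $N\ge1$, we have $D_{k+1}\ge S_k$. Also $S_{k+1}=O(1/K)$, so (8) gives

$$A\ge\Psi(x_{k+1})-2K^{-1/3}+cK^{-3/10}>S^+.$$

Backtracking therefore ends at a radius at least $\delta_*$. Thus $u_{k+2}$ is high and $x_{k+2}\ge x_k+cK^{-1/4}$. This can happen only $O(K^{1/4})$ times. Each backtracking search has its radii between $\delta_*$ and a constant, so it uses $O(\log K)$ trials. □

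The gradient radius loses the benefit of the memory in a different way. Its return to the floor takes so many steps that the last high value leaves the window in (3).

**Theorem 5.2.** *Suppose that (H1) and (H2) hold and $N\le\frac12\log\log K$. For every $\xi$, NMATR-G satisfies $T\ge T_0\ge cK^{1/3}\log\log K$.*

**Proof.** All indices below are less than $T_0$. We first show that there is a constant $W$ such that $w\ge W$ implies

$$|h|=O(K^{-1/2}),\qquad S^+=O(K^{-1/2}),\qquad w^+\ge cw^{1/3}. \tag{22}$$

Put $\nu=\sqrt{1+4x^2}$. In the orthonormal basis $(2x,-1)/\nu$, $(1,2x)/\nu$, the gradient has components $g_\perp=\nu w-2xa/\nu$ and $-a/\nu$. Since $g^THg\ge K\nu^2g_\perp^2$,

$$K\nu\bar\delta\le w+O(1/w). \tag{23}$$

In particular, $|h|\le2w/K=O(K^{-1/2})$.

The first trust region contains the model minimizer along $-g$. Therefore

$$\operatorname{pred}\ge\frac{\|g\|^2}{2\|H\|}\ge\frac{(\nu w-1)^2}{2(K\nu^2+1+2w)}\ge S-O(w/K).$$

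Comparison with (10) gives $r=O(\sqrt w)$, and then (6) gives $S^+=O(w/K)$. By (7), $A\ge3w^2/(8K)-O(w/K)$. For large $W$, the first trial is thus accepted and has $r\le w/2$.

Put $t=h+2xz$. Since $(1+2w)|h|\le10S<0.1$, (9) gives $\lambda t=a-(1+2w)h\ge\frac12$. Moreover,

$$\nu^2z=2xt+(w-r)/K,$$

so $z\ge w/(3K)$. Hence $\lambda\le3Kr/w$ and $Kt\ge w/(6r)$. Using (23), we find

$$(w-r)^2+\frac{w^2}{36r^2}\le K^2\nu^2\|d\|^2\le w^2+O(1).$$

This forces $r\ge cw^{1/3}$ and proves (22).

Call a step *long* if $h>K^{-2/5}$. We claim that every other step has $S^+=O(K^{-2/5})$. For $w\ge W$ this follows from (22). For $w<W$ and $h\le0$ it follows from Lemma 2.1. For $w<W$ and $h>0$, (9) gives $2xr\le1$ and $r^2\le Wr+Kh$, which again suffices.

At the start, and after each long step, $w\ge K^{1/5}$. As long as $w\ge W$, (22) shows that $j$ steps later

$$\log w\ge3^{-j}\cdot\tfrac15\log K-C.$$

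Put $m=\lfloor0.9\log\log K\rfloor\ge N+1$. Since $0.9\log3<1$, each long step is immediately preceded by at least $m$ steps that are not long.

At a long step, therefore, $D=O((N+1)K^{-2/5})\le K^{-1/3}$. The inequality $Kh^4/2\le D+h$ then gives $h\le2K^{-1/3}$. Any $m$ consecutive steps advance $x$ by at most $2K^{-1/3}+mK^{-2/5}\le3K^{-1/3}$. Hence $T_0\ge cmK^{1/3}$. □

## 6. Conclusions

Under (H1) and (H2), memory $N$ speeds up NMATR-N on the initial stretch of Rosenbrock's valley by a factor of order $\min\{(N+1)^{2/3},K^{1/12}\}$ on average. For $N\le K^{1/15}$, the same factor applies in probability to the whole run. A memory that depends only on the dimension, as in [7], therefore gains at most a constant factor. With such a memory, NMATR-G is asymptotically slower than the monotone method with the Newton radius. The obstacle is the radius rule, since rounding the Newton radius attains the order $K^{1/4}$ with memory one.

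These results are asymptotic in $K$ and concern exact Hessians and starts inside the valley. They do not cover BFGS models, or starts whose function value grows with $K$. For $N>K^{1/15}$ the lower bound holds for the whole run, but we have proved a matching upper bound only on the initial stretch.

## References

[1] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[2] X.S. Zhang, J.L. Zhang, L.Z. Liao, An adaptive trust region method and its convergence, Sci. China Ser. A 45 (2002) 620–631.

[3] Z.J. Shi, J. Guo, A new trust region method with adaptive radius, Comput. Optim. Appl. 41 (2008) 225–242.

[4] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[5] N.Y. Deng, Y. Xiao, F.J. Zhou, Nonmonotonic trust region algorithm, J. Optim. Theory Appl. 76 (1993) 259–285.

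[6] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, Math. Program. 77 (1997) 69–94.

[7] M. Ahookhosh, K. Amini, A nonmonotone trust region method with adaptive radius for unconstrained optimization problems, Comput. Math. Appl. 60 (2010) 411–422.

[8] M. Ahookhosh, S. Ghaderi, Two globally convergent nonmonotone trust-region methods for unconstrained optimization, arXiv:1501.02011.

[9] S. Brooks, Higher-order corrections to optimisers based on Newton's method, arXiv:2307.03820.

[10] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, Optim. Methods Softw. 28 (2013).

[11] C. Cartis, N.I.M. Gould, Ph.L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180.

[12] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates, Parts I and II, arXiv:2606.30202 and arXiv:2610.26137.

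[13] Y. Jiang, N. Marumo, B. Jiang, A. Takeda, The price of adaptivity for trust region methods in nonconvex optimization, arXiv:2612.08428.

[14] A. Lasota, J.A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc. 186 (1973) 481–488.

[15] N. Chernov, R. Markarian, Chaotic Billiards, American Mathematical Society, Providence, 2006.
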